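\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Large Scale Empirical Risk Minimization\\ at the Effective Dimension of a Single Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradients of individual losses are needed to minimize an ill conditioned empirical risk with $N$ convex losses and a $\mu$-strongly convex regularizer. Truncated Newton methods pay for the large eigenvalues of the averaged Hessian. We show that the number of passes over the data is governed instead by the effective dimension of a single loss, which can be about $N$ times smaller. Suppose each loss has a bounded and Lipschitz Hessian $H_i(x)$, with $\tr[H_i(x)(H_i(x)+\mu I)^{-1}]\le d_i$ for all $x$ and a known $d_i\ge1$. We give a randomized method that uses $\tilde O(\sum_i d_i)$ value and gradient queries, with only polylogarithmic dependence on the condition number, dimension, accuracy and Hessian Lipschitz constant. The eigenvectors are unknown and may change from point to point. The bound is optimal up to logarithms once the problem parameters are polynomially large. In that regime we also prove that the complexity rises from $\tilde\Theta(Nk)$, for $d_i=k$, to $\tilde\Theta(N^2k)$ in two cases: when the method is deterministic, and when each Hessian is only known to have at most $k$ eigenvalues above $\mu$. The results count queries and do not bound arithmetic cost.
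\end{abstract}

\section{Introduction}

Training a large scale model usually means minimizing an average of $N$ losses over $p$ parameters, a task known as empirical risk minimization (ERM). Its cost is commonly measured in passes over the data, where one pass is $N$ evaluations of individual losses and their gradients. With condition number $\kappa$, variance reduction methods \cite{svrg,saga} need about $1+\kappa/N$ passes, and their accelerated versions \cite{katyusha} need about $1+\sqrt{\kappa/N}$. The latter is optimal for general smooth losses in high dimension \cite{ws}, and similar limits hold for a broad class of second order methods \cite{as}. Cutting plane methods \cite{levin,ny} depend only logarithmically on $\kappa$, but they use about $p$ passes. None of these bounds is satisfactory when $\kappa$ and $p$ are both large.

One response is to exploit the decay of the Hessian spectrum. The truncated adaptive Newton ($k$-TAN) method of Eisen, Mokhtari and Ribeiro \cite{ktan}, which builds on \cite{adanewton}, keeps only the eigenvalues of the empirical Hessian that are above the level of the regularizer; see also \cite{newsamp}. Later work gives global rates under spectral assumptions \cite{liu,doikov}. Beyond quadratics, these rates depend polynomially on how fast the Hessian varies. A recent cutting plane method \cite{gladin} adapts to the number of gradient directions it encounters. Such guarantees are useful when the \emph{average} of the losses is nearly low dimensional. But a single loss is often much simpler than the average. A logistic loss has a Hessian of rank one, while an average of $N$ of them may have rank $N$. The closest earlier result that uses this fact is due to Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}. They show that $\tilde O(\sum_i d_i)$ queries suffice when the $i$th loss, possibly nonsmooth, depends on a known set of $d_i$ coordinates. Their structure is exact, fixed and given. The structure behind Hessian truncation is approximate, varies with the point, and has to be discovered.

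In this paper we prove that the spectral structure is enough. If each loss has effective dimension at most $d_i$ at the level of the regularizer, and its Hessian is bounded and Lipschitz, then $\tilde O(\sum_i d_i)$ value and gradient queries solve the ERM problem (Theorem \ref{thm:main}). Losses whose Hessians have bounded rank or geometrically decaying eigenvalues thus need only polylogarithmically many passes. For polynomially large parameters no method does better, up to logarithms (Theorem \ref{thm:lower}). We also show that the result needs both of its distinctive features (Theorem \ref{thm:chain}). Deterministic methods lose a factor of $N$, as do all methods that stay in the span of the derivatives they have seen. In high dimension, every method loses a factor of $N$ if the discarded eigenvalues are bounded only one by one, as in the truncation rule of $k$-TAN, and not in sum.

\section{Problem Formulation}

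Let $f_1,\dots,f_N:\reals^p\to\reals$ be convex losses. Let $\Omega$ be a known proper, closed and $\mu$-strongly convex regularizer, which may encode constraints. We want to minimize
\begin{equation}\label{eq:erm}
R_N(x):=\frac1N\sum_{i=1}^N f_i(x)+\Omega(x),
\end{equation}
whose minimum value we call $R_N^*$. The setting of \cite{ktan} is $\Omega(x)=\frac\mu2\|x\|^2$ with $\mu=cV_N$, where $V_N$ is the statistical accuracy of $N$ samples and $c$ is a constant.

A \emph{query} is a pair $(i,x)$ with $x\in\reals^p$, and its answer is $(f_i(x),\nabla f_i(x))$. As is usual in oracle complexity \cite{ny}, other computations are exact and are not counted. We are given a point $x_0$, a bound $\Delta_0\ge R_N(x_0)-R_N^*$ and an accuracy $\epsilon\in(0,\Delta_0)$. An \emph{$\epsilon$-solution} is a point with $R_N(x)-R_N^*\le\epsilon$.

For a positive semidefinite matrix $H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the \emph{effective dimension} at level $\mu$ is
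\begin{equation}\label{eq:df}
\df_\mu(H):=\tr\big[H(H+\mu I)^{-1}\big]=\sum_j\frac{\lambda_j}{\lambda_j+\mu}\le\min_{k\ge0}\Big\{k+\frac1\mu\sum_{j>k}\lambda_j\Big\}.
\end{equation}
It is at most the rank of $H$. For $M\ge2\mu$, it is $O(\log(M/\mu))$ if $\lambda_j\le M2^{-j}$, and $O((M/\mu)^{1/\alpha})$ if $\lambda_j\le Mj^{-\alpha}$ with a fixed $\alpha>1$. Averaging can increase it greatly. For example, if $f_i(x)=\frac M2x_i^2$ and $M\ge N\mu$, each loss has effective dimension less than $1$ and the average has effective dimension at least $N/2$.

\section{Probe-and-Cut Method}\label{sec:method}

To describe the method, divide $R_N$ by $\mu$, so that $\mu=1$. Let $M\ge2$ bound the Hessians of the losses and let $d_i\ge1$ bound their effective dimensions. The symbol $\ell$ denotes a logarithmic factor, fixed in Theorem \ref{thm:main}.

The method works in stages. A stage starts from an anchor $\bar x$ with $R_N(\bar x)-R_N^*\le\Delta$ and reduces this bound by a constant factor. Put $r=\sqrt{2\Delta}$, $h=\Delta/36$ and $\mathcal B=\{x:\|x\|\le r\}$, and define
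\begin{align}
\phi_i(x)&:=f_i(\bar x+x)-f_i(\bar x)-\ip{\nabla f_i(\bar x)}{x},\label{eq:phi}\\
\omega(x)&:=\Omega(\bar x+x)-\Omega(\bar x)+\frac1N\sum_i\ip{\nabla f_i(\bar x)}{x}\quad\text{for }x\in\mathcal B,\label{eq:omega}
\end{align}
with $\omega=+\infty$ outside $\mathcal B$. Then $\phi_i\ge0$ and $\phi_i(0)=\omega(0)=0$. The function $G:=\frac1N\sum_i\phi_i+\omega$ equals $R_N(\bar x+\cdot)-R_N(\bar x)$ on $\mathcal B$. By strong convexity, $\bar x+\mathcal B$ contains the minimizer of $R_N$. We write $\phi_i^*$ and $\omega^*$ for convex conjugates.

\paragraph{Probing.} The first half of a stage finds, for each loss separately, a subspace along which it grows slowly. Fix $i$ and let $\psi(x)=\phi_i(x)+\phi_i(-x)$. Set $W_0=\reals^p$ and $s_j=2^j\sqrt{h/M}$, and let $J$ be the first index with $s_J\ge Mr$. In round $j=1,\dots,J$, draw $O(\ell)$ independent Gaussian vectors $y\sim\cN(0,4s_j^2I)$ in $W_{j-1}$. For each of them, approximate the proximal point
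\begin{equation}\label{eq:prox}
x(y):=\argmin_{x\in W_{j-1}}\ \psi(x)+\tfrac12\|x-y\|^2 .
\end{equation}
At that point, multiply the Hessian of $\psi|_{W_{j-1}}$ by $O(d_i+\ell)$ Gaussian vectors, using differences of gradients. Let $W_j$ be the orthogonal complement in $W_{j-1}$ of all these products. The sample sizes and tolerances are given in Section \ref{app:probe}. Finally, let $\Pi_i$ be the orthogonal projector onto $W_J^\perp$, let $m_i$ be its rank, and set
\begin{equation}\label{eq:Q}
\Lambda_i:=112\,d_i,\qquad Q_i:=\Lambda_i(I+M\Pi_i).
\end{equation}

\paragraph{Cutting.} The second half keeps, for each loss, a set $X_i\subset\mathcal B$ of queried points, initially $\{0\}$. These points give lower bounds on $\phi_i$ and on $\phi_i^*$,
\[
a_i(x):=\max_{y\in X_i}\ \phi_i(y)+\ip{\nabla\phi_i(y)}{x-y},\qquad
b_i(g):=\max_{y\in X_i}\ \ip gy-\phi_i(y).
\]
Both are nonnegative. For a tolerance $\eta\ge\Delta/12$, set
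\begin{equation}\label{eq:beta}
\beta:=\frac{10^4\,\ell}{\eta N}\sum_i(m_i+\Lambda_i),\qquad \sigma_i^2:=\frac r{\sqrt{\Lambda_i\beta\ell}},
\end{equation}
and form smoothed conjugates of the two lower bounds,
\[
A_i(g):=\frac1\beta\log\E_{x\sim\cN(0,\sigma_i^2I)}\,e^{\beta(\ip gx-a_i(x))},\qquad
B_i(z):=\frac1\beta\log\E_{g\sim\cN(0,Q_i/\beta)}\,e^{\beta(\ip gz-b_i(g))}.
\]
The function $B_i$ stands in for $\phi_i$, and $A_i$ stands in for $\phi_i^*$. With no further queries we can solve
\begin{equation}\label{eq:PD}
\mathsf P:=\min_z\ \frac1N\sum_iB_i(z)+\omega(z),\qquad
\mathsf D:=\min_{g_1,\dots,g_N}\ \frac1N\sum_iA_i(g_i)+\omega^*(-\bar g),
\end{equation}
where $\bar g=\frac1N\sum_ig_i$. Let $z$ and $(g_i)$ be minimizers and put $x=\nabla\omega^*(-\bar g)\in\mathcal B$. The two problems give two predictions of $\phi_i(x)$,
\begin{equation}\label{eq:pred}
\mathrm{up}_i:=B_i(z)+\ip{\nabla B_i(z)}{x-z},\qquad \mathrm{low}_i:=\ip{g_i}x-A_i(g_i).
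\end{equation}
We query only the loss for which $\mathrm{up}_i-\mathrm{low}_i$ is largest. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Probe-and-Cut (with $\mu=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bar x=x_0$ and $\Delta=\Delta_0$.
\WHILE{$\Delta>\epsilon$}
\STATE Query every loss at $\bar x$ and form $\phi_i$ and $\omega$ [cf.\ \eqref{eq:phi}, \eqref{eq:omega}].
\STATE Probe every loss to obtain $Q_i$ [cf.\ \eqref{eq:Q}]. Set $X_i=\{0\}$.
\FOR{$t=\lceil\log_2(M+1)\rceil,\dots,1,0$}
\STATE Set $\eta=2^t\Delta/12$, compute $\beta$ and $\sigma_i$ [cf.\ \eqref{eq:beta}], and solve \eqref{eq:PD}.
\WHILE{$\mathsf P+\mathsf D\ge2/\beta$}
\STATE Choose $i$ maximizing $\mathrm{up}_i-\mathrm{low}_i$ [cf.\ \eqref{eq:pred}].
\STATE Query $\phi_i$ at $x$, add $x$ to $X_i$, and solve \eqref{eq:PD} again.
\ENDWHILE
\ENDFOR
\STATE Update $\bar x\leftarrow\bar x+z/2$ and $\Delta\leftarrow7\Delta/8$.
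\ENDWHILE
\RETURN $\bar x$
\end{algorithmic}
\end{algorithm}

We now return to general $\mu$ and state the conditions under which the method works. The constants in them are known to the method.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex and twice continuously differentiable, and $\nabla^2f_i(x)\preceq MI$ for all $x$, where $M\ge2\mu$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each Hessian $\nabla^2f_i$ is $L$-Lipschitz in operator norm, where $L>0$.
\end{assumption}

\begin{assumption}\label{as:df}
There are numbers $d_i\in[1,p]$ with $\df_\mu(\nabla^2f_i(x))\le d_i$ for all $x\in\reals^p$.
\end{assumption}

The constants $M$ and $L$ enter only through logarithms. The smooth self-concordant losses of \cite{ktan} satisfy Assumption \ref{as:lip} with $L=2M^{3/2}$. Assumption \ref{as:df} restricts eigenvalues only.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:df} hold. Let $\delta\in(0,1/2)$ and
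\[
\ell=C\log\left[\frac{Np}{\delta}\cdot\frac M\mu\cdot\frac{\Delta_0}\epsilon\cdot\Big(1+\frac{L\sqrt{\Delta_0}}{\mu^{3/2}}\Big)\right],
\]
where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm \ref{alg} returns an $\epsilon$-solution of \eqref{eq:erm} after
\[
O\Big(\ell^6\sum_{i=1}^Nd_i\Big)
\]
queries.
\end{theorem}

The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. Write $\bar d=\frac1N\sum_id_i$. With $\mu=cV_N$ and $\epsilon=V_N$, Theorem \ref{thm:main} solves the ERM problem to its statistical accuracy in $\tilde O(\bar d)$ passes. It needs no warm start, no relation between $c$ and $M$, and no similarity between the losses.

\section{Convergence Analysis}

The proof has three parts. Probing produces a matrix that controls all gradients of a loss on $\mathcal B$. Given this matrix, the smoothed conjugates are nearly valid upper bounds. And every query in the cutting loop lowers $\mathsf P+\mathsf D$ by a fixed amount, whatever its answer. Throughout this section $\mu=1$ and Assumptions \ref{as:smooth}--\ref{as:df} hold. The proofs are in the Appendix.

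\subsection{Preliminaries}

We use Gr\"unbaum's inequality in the following form \cite{lv}.

\begin{proposition}\label{prop:grun}
Under a log-concave probability density, every closed halfspace that contains the mean has probability at least $1/e$.
\end{proposition}

We also use three facts about random matrices. The first is from \cite{tropp}, the second from \cite{ds}, and the third follows from the Gaussian norm and concentration bounds in \cite[Section 10]{hmt}.

\begin{proposition}\label{prop:rm}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $K_1,\dots,K_n$ are i.i.d.\ symmetric matrices of order at most $p$, with $0\preceq K_l\preceq I$ and mean $\bar K$, then $\bar K\preceq\frac1n\sum_lK_l+tI$ except with probability $pe^{-nt^2/8}$.
\item[(ii)] A standard Gaussian $m\times k$ matrix with $m\ge k$ has least singular value at least $\sqrt m-\sqrt k-t$, except with probability $e^{-t^2/2}$.
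\item[(iii)] If $H$ is fixed and $Z$ is standard Gaussian with $m$ columns, then $\|HZ\|\le\|H\|_F+(\sqrt m+t)\|H\|$ except with probability $e^{-t^2/2}$.
\end{enumerate}
\end{proposition}

Finally, for a nondegenerate Gaussian measure $\nu$ and a Lipschitz function $a$, the Gibbs variational formula states that
\begin{equation}\label{eq:gibbs}
\cF(a):=-\frac1\beta\log\E_\nu e^{-\beta a}=\min_\pi\Big\{\E_\pi a+\frac1\beta\KL(\pi\|\nu)\Big\}.
\end{equation}
The minimum is over probability measures and is attained at $\pi\propto e^{-\beta a}\nu$.

\subsection{Analysis of Probe-and-Cut}

To compute the proximal points \eqref{eq:prox} we need a solver for a single function. We use the center of gravity method \cite{levin}, with Gaussian measure in place of volume.

\begin{lemma}\label{lem:single}
Let $\Phi$ be a $C^2$ function on a Euclidean space, with minimum value $\Phi_{\min}$ and $I\preceq\nabla^2\Phi\preceq M'I$, where $M'\ge2$. Suppose that at every point at most $k$ eigenvalues of $\nabla^2\Phi$ exceed $2$, where $k\ge1$. Given $x$ and $\Delta\ge\Phi(x)-\Phi_{\min}$, a deterministic method finds $x'$ with $\Phi(x')-\Phi_{\min}\le(1-\frac1{1600})\Delta$ using at most $\lceil400k\log(1+M')\rceil$ evaluations of $(\Phi,\nabla\Phi)$.
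\end{lemma}

Applied to the whole risk, this lemma would use about $N\bar d$ passes. The rest of the analysis removes the factor $N$. The main difficulty is that a loss may look flat at all points queried so far and still rise steeply nearby. The next lemma says that probing finds every such direction.

\begin{lemma}\label{lem:probe}
Probing loss $i$ takes $O(d_i\ell^4)$ queries and gives $m_i=O(d_i\ell^3)$. Except with probability $O(\ell^2e^{-\ell})$,
\begin{equation}\label{eq:control}
\tfrac12\,g^TQ_i^{-1}g\le\phi_i^*(g)+h\qquad\text{for every }g=\nabla\phi_i(y)\text{ with }y\in\mathcal B.
\end{equation}
\end{lemma}

Hessians at sampled points are used to choose subspaces in Bayesian inverse problems \cite{lis}, and randomly perturbed minimizers are used there for sampling \cite{rto}. The link between a Jacobian and degrees of freedom goes back to Stein \cite{stein}. The point of Lemma \ref{lem:probe} is that, for a convex loss, a few such samples give a bound that holds uniformly on $\mathcal B$.

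The next lemma compares the smoothed conjugates with the losses. It gives up a factor of two in the step length, as in iterative refinement \cite{akps}.

\begin{lemma}\label{lem:model}
Suppose \eqref{eq:control} holds and $\log(2|X_i|)\le\ell$ for every $i$. There are numbers $e_i$ with $\frac1N\sum_ie_i\le\eta$ such that, for all $x,z\in\mathcal B$ and all $g$,
\[
B_i(z)\ge2\phi_i(z/2)-e_i,\qquad A_i(g)\ge\tfrac12\ip gx-\tfrac12a_i(x)-e_i.
\]
\end{lemma}

It remains to show that no query is wasted. A large answer improves the lower bound on $\phi_i$, and a small answer improves the lower bound on $\phi_i^*$. This dichotomy is the central idea of \cite{dong}, where it is carried out with barriers for inner and outer approximations in known coordinates.

\begin{lemma}\label{lem:progress}
The minima in \eqref{eq:PD} are attained. Each query in the cutting loop decreases $\mathsf P+\mathsf D$ by at least $1/(3N\beta)$.
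\end{lemma}

At each tolerance $\eta$, the quantity $\mathsf P+\mathsf D$ turns out to start at $O(\eta)$. The loop therefore makes $O(N\beta\eta)=\tilde O(\sum_id_i)$ queries, which leads to Theorem \ref{thm:main}.

\section{Lower Bounds}

In this section $\Omega(x)=\frac12\|x\|^2$, so $\mu=1$, and we take $x_0=0$ and $\epsilon=1/2$. A method \emph{solves} a class of problems if it returns an $\epsilon$-solution with probability at least $3/4$ on every member. The lower bounds hold even if a query returns all derivatives of $f_i$ at the query point.

\begin{theorem}\label{thm:lower}
Let $d_1,\dots,d_N$ be positive integers and $p=\sum_id_i$. There are $M$, $L$ and $\Delta_0$, bounded by a fixed polynomial in $p$, for which no randomized method solves the class defined by Assumptions \ref{as:smooth}--\ref{as:df} with at most $\frac1{100}\sum_id_i$ queries.
\end{theorem}

For these parameters and constant $\delta$ we have $\ell=O(\log(2p))$, so Theorem \ref{thm:main} is tight up to logarithms.

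Call a method a \emph{span method} if its queries and output lie in the span of the gradients and Hessian ranges returned earlier. It may be randomized. Started at the origin, SAGA, SVRG, Katyusha, Newton's method and $k$-TAN with exact eigendecompositions are all span methods.

\begin{theorem}\label{thm:chain}
For all positive integers $N$ and $k$ there are $p$, $M$, $L$ and $\Delta_0$, bounded by a fixed polynomial in $Nk$, for which the following hold under Assumptions \ref{as:smooth} and \ref{as:lip}.
\begin{enumerate}
\item[(a)] Consider the class in which each $\nabla^2f_i(x)$ has at most $k$ eigenvalues above $\mu$. No randomized method solves it with at most $N^2k/32$ queries.
\item[(b)] Consider the class in which each $\nabla^2f_i(x)$ has rank at most $k$. No deterministic method and no span method solves it with at most $N^2k/32$ queries.
\end{enumerate}
Conversely, for all values of the parameters, a deterministic method solves both classes with $O(N^2k\log(M/\mu)\log(2\Delta_0/\epsilon))$ queries.
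\end{theorem}

With $k=1$, part (b) gives a class on which standard methods need order $N$ passes, while Algorithm \ref{alg} needs polylogarithmically many. Part (a) explains why \eqref{eq:df} sums the small eigenvalues. In high dimension, curvature of size $\mu$ in every direction can hide a steep direction from random probes.

\section{Discussion}

Under Assumptions \ref{as:smooth}--\ref{as:df}, and with polynomially large parameters, ERM takes $\tilde\Theta(\bar d)$ passes. This compares with earlier guarantees as follows.
\begin{itemize}
\item Accelerated variance reduction \cite{katyusha} takes $\tilde O(1+\sqrt{M/(N\mu)})$ passes. Up to logarithms, Theorem \ref{thm:main} is better when $M/\mu$ exceeds $N\bar d^{\,2}$. It gives no gain when $M/\mu=O(N)$.
\item The $k$-TAN method \cite{ktan} aims at about two passes, but it evaluates a full Hessian for each sample. Its doubling condition requires $c$ to be at least of order $M$.
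\item The method of \cite{dong} takes a number of passes close to the average support size. It allows nonsmooth losses, which Theorem \ref{thm:main} does not, but it needs exact and known supports.
\end{itemize}

Algorithm \ref{alg} evaluates log-concave integrals between queries, and we make no claim about its running time. We have not optimized the power of $\ell$. We also do not know whether the effective dimensions can be measured at level $N\mu$ in place of $\mu$, as variance reduction might suggest.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:single}}

Let $m=\lceil400k\log(1+M')\rceil$, $\theta=1/400$, $\rho=\theta\sqrt{2\Delta}$ and $\sigma^2=5\rho^2/m$. Let $\gamma=\cN(x,\sigma^2I)$ and let $P_0$ be the whole space. For $t=1,\dots,m$, evaluate $\Phi$ at the mean $x_t$ of $\gamma$ conditioned on $P_{t-1}$, and set
\[
P_t=P_{t-1}\cap\{y:\ip{\nabla\Phi(x_t)}{y-x_t}\le0\}.
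\]
Stop early if a gradient vanishes, and return the best $x_t$. If no gradient vanishes, Proposition \ref{prop:grun} gives $\gamma(P_m)\le(1-1/e)^m<e^{-m/4}$.

Let $S=\{\Phi\le\Phi_{\min}+(1-\theta/4)\Delta\}$, and suppose no $x_t$ lies in $S$. Convexity then gives $S\subset P_m$. We derive the contradiction $\gamma(P_m)\ge e^{-m/4}$.

Let $u$ minimize $\Phi$ over the ball of radius $\rho$ around $x$, and let $g=\nabla\Phi(u)$. The global minimizer is within $\sqrt{2\Delta}$ of $x$, so $\Phi(u)-\Phi_{\min}\le(1-\theta)\Delta$. Either $g=0$ or $u=x-\rho g/\|g\|$, so $\rho\|g\|\le\Phi(x)-\Phi(u)$. Define $D(z)=\Phi(u+z)-\Phi(u)-\ip gz\ge0$. These inequalities show that
\begin{equation}\label{eq:inS}
u+z\in S\quad\text{whenever}\quad D(z)\le\theta\Delta/4\ \text{ and }\ \ip gz\le\rho\|g\|/2.
\end{equation}

Let $E$ be the span of $u-x$ and the $m$ gradients, and restrict $D$ to $E$. The map $\tau(z)=z+\theta\nabla D(z)$ is a diffeomorphism of $E$. By eigenvalue interlacing,
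\[
\log\det\nabla\tau\le k\log(1+M')+2\theta(m+1)\le m/80.
\]
By convexity, $\|\tau(z)\|^2\ge\|z\|^2+2\theta D(z)$. Substituting $\tau(z)$ in the integral of the Gaussian density gives, for $z\sim\cN(0,\sigma^2I_E)$,
\[
1\le e^{m/80}\,\E\,e^{-\theta D(z)/\sigma^2}\le e^{m/80}\Big(\Pr[D(z)\le\theta\Delta/4]+e^{-m/40}\Big).
\]
Also $\Pr[\ip gz>\rho\|g\|/2]\le e^{-\rho^2/(8\sigma^2)}=e^{-m/40}$. By \eqref{eq:inS},
\[
\Pr[u+z\in S]\ge e^{-m/80}-2e^{-m/40}\ge e^{-m/40}.
\]
The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\[
\Pr[u+z\in S]^2\le e^{\rho^2/\sigma^2}\Pr[x+z\in S].
\]
Hence $\Pr[x+z\in S]\ge e^{-m/20-m/5}=e^{-m/4}$. The set $P_m$ is invariant under translations by $E^\perp$, so $\gamma(P_m)=\Pr[x+z\in P_m]\ge e^{-m/4}$. \qed

\subsection{Proof of Lemma \ref{lem:probe}}\label{app:probe}

Drop the index $i$. The function $\psi$ is even and convex, $\psi(0)=0$ and $\psi\ge\phi\ge0$. Each evaluation costs two queries. Its Hessian is at most $2MI$ and is $2L$-Lipschitz. For positive semidefinite $H$ and $H'$,
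\[
\df_1(H+H')=\tr H(I+H+H')^{-1}+\tr H'(I+H+H')^{-1}\le\df_1(H)+\df_1(H').
\]
So the Hessian of $\psi$ has effective dimension at most $2d$. By interlacing, the same is true on every subspace.

In Steps 1--3, fix a round $j$, condition on earlier rounds, and work inside $W_{j-1}$. Put $\sigma=2s_j$ and $y\sim\cN(0,\sigma^2I)$. Let $H(y)=\nabla^2\psi(x(y))$, $K(y)=H(y)(I+H(y))^{-1}$ and $\bar K=\E K(y)$. Differentiating $x+\nabla\psi(x)=y$ shows that the Jacobian of $x(y)$ is $I-K(y)$.

\paragraph{Step 1: an ellipsoid on which $\psi$ is small.} We claim that
\begin{equation}\label{eq:ellipsoid}
\psi\big((I-\bar K)w\big)\le3d\sigma^2\qquad\text{whenever }\|w\|\le\sigma.
\end{equation}
Let $v(y)$ be the minimum value in \eqref{eq:prox}. It is convex, $v(0)=0$, $\nabla v(y)=y-x(y)$ and $\|\nabla v\|^2\le2v$. Convexity and Gaussian integration by parts give
\[
\E v\le\E\ip{\nabla v(y)}y=\sigma^2\tr\bar K\le2d\sigma^2.
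\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}v\le\sigma^2\E\|\nabla v\|^2\le4d\sigma^4$. Thus $\E v^2\le9d^2\sigma^4$.

Let $\xi=\ip wy/\sigma^2$, so that $\E\xi^2\le1$ and $\E|\xi|\le1$. Integrating by parts again, $(I-\bar K)w=\E[\xi\,x(y)]$. This is an average of the points $\pm x(y)$ with weights $|\xi|$, with the remaining weight placed at $0$. Since $\psi$ is even and vanishes at $0$, Jensen's inequality gives
\[
\psi\big((I-\bar K)w\big)\le\E\big[|\xi|\,\psi(x(y))\big]\le\E[|\xi|\,v]\le3d\sigma^2 .
\]

\paragraph{Step 2: processing one sample.} By Markov's inequality, $\|y\|^2\le\sigma^2pe^\ell$ except with probability $e^{-\ell}$. The objective in \eqref{eq:prox} has suboptimality at most $\|y\|^2/2$ at the origin. It satisfies the hypotheses of Lemma \ref{lem:single} with $k=\lceil4d\rceil$ and $M'=2M+1$. Since $\sigma\le4Mr$, we need $O(\ell)$ applications of that lemma to find a point within $1/(128L)$ of $x(y)$. This takes $O(d\ell^2)$ queries. The Hessian $H$ at the point found satisfies $\|H-H(y)\|\le1/64$.

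We now apply the randomized range finder of \cite{hmt}. Let $\varepsilon_0=1/320$ and $m=\lceil64d/\varepsilon_0+32\ell\rceil$, and let $Z$ be standard Gaussian with $m$ columns. Because the Hessian is Lipschitz, $m$ gradient differences with a small enough step give a matrix $Y$ with $\|Y-HZ\|\le\varepsilon_0\sqrt m/2$.

Write $H=H_1+H_2$, where $H_1$ carries the eigenvalues above $\varepsilon_0$. From $\df_1(H)\le2d$ we get
\[
\operatorname{rank}H_1\le4d/\varepsilon_0\le m/16,\qquad \|H_2\|_F^2\le4d\varepsilon_0\le m\varepsilon_0^2/16.
\]
Apply Proposition \ref{prop:rm}(ii) and (iii) with $t=\sqrt m/4$. Except with probability $2e^{-\ell}$, we have $\|Z^Tu\|\ge\frac12\sqrt m\|u\|$ on the range of $H_1$, and $\|Z^TH_2\|\le\frac32\varepsilon_0\sqrt m$. For a unit vector $w$ with $Y^Tw=0$, it follows that
\[
\tfrac12\sqrt m\,\|H_1w\|\le\|Z^THw\|+\|Z^TH_2w\|\le2\varepsilon_0\sqrt m .
\]
So $\|Hw\|\le5\varepsilon_0=1/64$, and $w^TK(y)w\le w^TH(y)w\le1/32$.

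\paragraph{Step 3: one round.} Use $n=\lceil2^{14}\ell\rceil$ samples, and let $W_j$ be the orthogonal complement of the columns of all their matrices $Y$. By Step 2 and Proposition \ref{prop:rm}(i) with $t=1/32$, except with probability $O(\ell e^{-\ell})$,
\begin{equation}\label{eq:contract}
\|\bar Kw\|^2\le w^T\bar Kw\le\|w\|^2/16\qquad\text{for all }w\in W_j.
\end{equation}

\paragraph{Step 4: doubling the radius.} Let $\Psi_j=\max\{\psi(w):w\in W_j,\ \|w\|\le s_j\}$. Smoothness gives $\Psi_0\le Ms_0^2=h$. Let $j\ge1$ and take $w\in W_j$ with $\|w\|\le s_j$. By \eqref{eq:contract}, the vector $2\bar Kw$ lies in $W_{j-1}$ and has norm at most $s_{j-1}$. By convexity and \eqref{eq:ellipsoid},
\[
\psi(w)\le\tfrac12\psi\big(2(I-\bar K)w\big)+\tfrac12\psi(2\bar Kw)\le6ds_j^2+\tfrac12\Psi_{j-1}.
\]
Induction gives $\Psi_j\le7ds_j^2+h$. Choosing the least $j$ with $\|w\|\le s_j$, we conclude that
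\begin{equation}\label{eq:flat}
\phi(w)\le28d\|w\|^2+h\qquad\text{for }w\in W_J\text{ with }\|w\|\le Mr.
\end{equation}

Now let $g=\nabla\phi(y)$ with $y\in\mathcal B$, so that $\|g\|\le Mr$, and put $g_\perp=(I-\Pi)g$. Using $w=g_\perp/(56d)$ in \eqref{eq:flat} gives $\phi^*(g)\ge\|g_\perp\|^2/(112d)-h$. Since $\phi\le\frac M2\|\cdot\|^2$, we also have $\phi^*(g)\ge\|g\|^2/(2M)$. The average of these two inequalities implies \eqref{eq:control}.

There are $J=O(\ell)$ rounds with $O(\ell)$ samples each. Every sample costs $O(d\ell^2)$ queries and removes $O(d+\ell)$ dimensions. The stated bounds follow. \qed

\subsection{Proof of Lemma \ref{lem:model}}

Drop the index $i$ and set $e=h+m\ell/\beta+5r\sqrt{\Lambda\ell/\beta}$. For any $n$ standard normal variables $\zeta_l$, not necessarily independent, we have $\E\max_l\zeta_l\le\sqrt{2\log n}$ and $\E\max_l\zeta_l^2\le4\log(2n)$.

For the first inequality, let $g_0=\nabla\phi(z/2)$ and use $\pi=\cN(g_0,\Lambda I/\beta)$ in \eqref{eq:gibbs}. By \eqref{eq:control},
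\[
\KL\big(\pi\,\|\,\cN(0,Q/\beta)\big)\le\tfrac\beta2g_0^TQ^{-1}g_0+\tfrac m2\log(1+M)\le\beta\big(\phi^*(g_0)+h\big)+m\ell .
\]
Since $b(g_0+\xi)\le\phi^*(g_0)+\max_{y\in X}\ip\xi y$ and $X\subset\mathcal B$, we have $\E_\pi b\le\phi^*(g_0)+r\sqrt{2\Lambda\ell/\beta}$. Therefore
\[
B(z)\ge\ip{g_0}z-2\phi^*(g_0)-e=2\phi(z/2)-e.
\]

For the second inequality, let $\pi$ be the law of $x/2+\xi$ with $\xi\sim\cN(0,\sigma^2\Lambda Q^{-1})$. Then
\[
\KL\big(\pi\,\|\,\cN(0,\sigma^2I)\big)\le\frac{r^2}{8\sigma^2}+m\ell,\qquad \E_\pi a\le\tfrac12a(x)+\tfrac12\E a(2\xi).
\]
For $y\in X$, let $g_y=\nabla\phi(y)$ and $t_y=(g_y^TQ^{-1}g_y)^{1/2}$. We can write $\ip{g_y}\xi=\sigma\sqrt\Lambda\,t_y\zeta_y$ with $\zeta_y$ standard normal. By \eqref{eq:control},
\[
a(2\xi)=\max_{y\in X}\big\{2\ip{g_y}\xi-\phi^*(g_y)\big\}\le h+\max_{y\in X}\big\{2\sigma\sqrt\Lambda\,t_y\zeta_y-\tfrac12t_y^2\big\}\le h+2\sigma^2\Lambda\max_{y\in X}\zeta_y^2 .
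\]
So $\frac12\E a(2\xi)\le h+4\sigma^2\Lambda\ell$. The choice of $\sigma$ in \eqref{eq:beta} gives $4\sigma^2\Lambda\ell+r^2/(8\sigma^2\beta)\le5r\sqrt{\Lambda\ell/\beta}$. Now \eqref{eq:gibbs} yields $A(g)\ge\frac12\ip gx-\frac12a(x)-e$.

Finally, $h\le\eta/3$ and $r^2\le24\eta$. By \eqref{eq:beta} and concavity of the square root,
\[
\frac1N\sum_ie_i\le\frac\eta3+\frac\eta{10^4}+\frac{5\sqrt{24}}{100}\,\eta\le\eta .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:progress}}

The functions $A_i$ and $B_i$ are finite, smooth and convex. The minimum defining $\mathsf P$ is attained because $\omega$ is closed and has bounded domain. Using a Gaussian with mean $x$ in \eqref{eq:gibbs} shows that $A_i(g)-\ip gx$ is bounded below in $g$ for every $x$. So $A_i$ is coercive. Since $\omega^*\ge0$, the minimum defining $\mathsf D$ is attained too. Strong convexity of $\omega$ makes $\omega^*$ differentiable, and stationarity gives
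\begin{equation}\label{eq:stat}
\nabla A_i(g_i)=\nabla\omega^*(-\bar g)=x\qquad\text{for every }i.
\end{equation}

Next we prove a general fact. Let $a$ be convex and Lipschitz, let $\pi\propto e^{-\beta a}\nu$ have mean $\bar u$, and let $c$ be affine. Then
\begin{equation}\label{eq:cut}
c(\bar u)\ge\cF(a)+\frac1\beta\quad\Longrightarrow\quad\cF(\max\{a,c\})\ge\cF(a)+\frac1{3\beta}.
\end{equation}
To see this, consider the log-concave measure $\beta e^{-\beta t}\,dt\,d\nu(u)$ on $\{(u,t):t\ge a(u)\}$. Its mass is $e^{-\beta\cF(a)}$. Its centroid is $(\bar u,\E_\pi a+1/\beta)$, and $\E_\pi a\le\cF(a)$ by \eqref{eq:gibbs}. The halfspace $\{t\le c(u)\}$ therefore contains the centroid. Replacing $a$ by $\max\{a,c\}$ removes this halfspace. By Proposition \ref{prop:grun}, the mass is multiplied by at most $1-1/e<e^{-1/3}$.

The point $z$ still minimizes the objective of $\mathsf P$ when each $B_i$ is replaced by its tangent at $z$. Hence $\frac1N\sum_i\mathrm{up}_i+\omega(x)\ge\mathsf P$. Fenchel's equality $\omega(x)+\ip{\bar g}x=-\omega^*(-\bar g)$ gives $\frac1N\sum_i\mathrm{low}_i+\omega(x)=-\mathsf D$. The chosen index thus satisfies
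\[
\mathrm{up}_i-\mathrm{low}_i\ge\mathsf P+\mathsf D\ge2/\beta ,
\]
and one of two cases must occur.

\emph{Case 1: $\phi_i(x)\ge\mathrm{low}_i+1/\beta$.} Apply \eqref{eq:cut} to $a=a_i-\ip{g_i}\cdot$. Here $\cF(a)=-A_i(g_i)$, and the mean is $x$ by \eqref{eq:stat}. Take $c$ to be the tangent of $\phi_i$ at $x$ minus $\ip{g_i}\cdot$. Then $c(x)\ge-A_i(g_i)+1/\beta$, so the query lowers $A_i(g_i)$ by at least $1/(3\beta)$.

\emph{Case 2: $\phi_i(x)\le\mathrm{up}_i-1/\beta$.} Apply \eqref{eq:cut} to $a=b_i-\ip\cdot z$. Here $\cF(a)=-B_i(z)$, and the mean is $\nabla B_i(z)$. Take $c(g)=\ip g{x-z}-\phi_i(x)$. Then $c(\nabla B_i(z))\ge-B_i(z)+1/\beta$, so the query lowers $B_i(z)$ by at least $1/(3\beta)$.

A query never increases $A_i$ or $B_i$ at any point. Evaluating the new objectives in \eqref{eq:PD} at the old minimizers proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

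Dividing $R_N$ by $\mu$ changes neither $\ell$ nor the $d_i$, so take $\mu=1$. Consider a stage in which $R_N(\bar x)-R_N^*\le\Delta$ and \eqref{eq:control} holds for all $i$. Let $G_{\min}=\min G\in[-\Delta,0]$, and let
\[
\underline G:=\min_x\ \frac1N\sum_ia_i(x)+\omega(x)\le G_{\min}.
\]
Call the iterations with a fixed $\eta$ a \emph{phase}. Since $b_i\ge0$, we have $B_i(0)\le0$ and so $\mathsf P\le0$. Since $A_i\le a_i^*$, Fenchel duality gives $\mathsf D\le-\underline G$. Thus $\mathsf P+\mathsf D\le-\underline G$ at all times.

We show by induction that $-\underline G\le60\eta$ at the start of each phase. In the first phase,
\[
\underline G=\min\omega\ge G_{\min}-Mr^2/2\ge-(M+1)\Delta\ge-12\eta .
\]
Suppose the bound holds for all phases up to the current one. By Lemma \ref{lem:progress}, each of them makes at most
\[
180N\beta\eta+1=O\Big(\ell\sum_i(m_i+\Lambda_i)\Big)=O\Big(\ell^4\sum_id_i\Big)
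\]
queries. There are $O(\ell)$ phases, so $|X_i|=O(\ell^5Np)$. If $C$ is large enough, then $\log(2|X_i|)\le\ell$ and Lemma \ref{lem:model} applies.

Convexity gives $\omega(u/2)\le\omega(u)/2$ for all $u$, and hence $\omega^*(-\bar g)\ge-\frac12\ip{\bar g}u-\frac12\omega(u)$. Together with Lemma \ref{lem:model}, these inequalities give
\[
\mathsf P\ge2G(z/2)-\eta,\qquad \mathsf D\ge-\tfrac12\underline G-\eta .
\]
The phase ends with $\mathsf P+\mathsf D<2/\beta\le\eta$. At that moment,
\begin{equation}\label{eq:end}
2G(z/2)\le\tfrac12\underline G+3\eta .
\end{equation}
Since $G(z/2)\ge-\Delta$, we get $-\underline G\le6\eta+4\Delta$. If there is a next phase, its tolerance $\eta'=\eta/2$ is at least $\Delta/12$, so $-\underline G\le60\eta'$. This completes the induction.

In the last phase $\eta=\Delta/12$. Then \eqref{eq:end} and $\underline G\le G_{\min}$ give
\[
R_N(\bar x+z/2)-R_N^*=G(z/2)-G_{\min}\le-\tfrac34G_{\min}+\tfrac18\Delta\le\tfrac78\Delta .
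\]
So each stage maintains the bound on the suboptimality and costs $O(\ell^5\sum_id_i)$ queries, including probing. There are $O(\ell)$ stages. By Lemma \ref{lem:probe}, the probability that any probe fails is $O(N\ell^3e^{-\ell})$, which is at most $\delta$ for large $C$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both lower bounds use a smoothed maximum. For $u\in\reals^n$ and $\alpha\in(0,1]$, let
\[
S_\alpha(u)=\E\max_j(u_j+\alpha\zeta_j),
\]
where the $\zeta_j$ are independent with a fixed $C^\infty$ density supported in $[0,1]$. This function is smooth, convex and nondecreasing, and $\max u\le S_\alpha(u)\le\max u+\alpha$. Its gradient is a probability vector, so its Hessian has rank at most $n-1$. Differentiating the density shows that its second and third derivatives are bounded by a polynomial in $n/\alpha$. A coordinate with $u_j<\max u-\alpha$ can be deleted without changing $S_\alpha$ near $u$.

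Split the $p$ coordinates into blocks $I_1,\dots,I_N$ of sizes $d_1,\dots,d_N$. Let $b_1,\dots,b_p$ be independent exponential variables with mean one. Put $\alpha=1/(1600p)$ and $w=20800$, and define
\[
f_i(x)=Nw\Big[2d_i\,S_\alpha\big(0,(x_j-b_j)_{j\in I_i}\big)-\sum_{j\in I_i}x_j\Big].
\]
The Hessian of $f_i$ has rank at most $d_i$, and $M$ and $L$ are polynomial in $p$. For $u\in\reals^d$ we have $2d\max(0,\max u)-\sum_ju_j\ge\|u\|_1$. Hence
\begin{equation}\label{eq:l1}
R_N(x)-R_N(b)\ge w\big(\|x-b\|_1-2p\alpha\big)-\tfrac12\|b\|^2,\qquad R_N(0)-R_N^*\le w(\|b\|_1+1).
\end{equation}
By Markov's inequality, $\|b\|^2\le50p$ except with probability $1/25$. On this event, $\Delta_0=w(8p+1)$ is a valid initial bound.

We answer a query $(i,x)$ with extra information. Among the unrevealed $j\in I_i$, if there are any, find the largest value $t$ of $x_j-b_j$. Reveal $(j,b_j)$ for every unrevealed $j\in I_i$ with $x_j-b_j\ge t-\alpha$. The revealed values determine $f_i$ near $x$.

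Every other unrevealed coordinate of the block is only conditioned on a lower bound for $b_j$. Exponential variables are memoryless, so given the history the unrevealed $b_j$ remain independent shifted exponentials. In particular, their densities are at most one. Given the maximizing index and the value $t$, each other coordinate is therefore revealed with probability at most $\alpha$. One query reveals at most $1+p\alpha\le2$ coordinates in expectation.

After at most $p/100$ queries, at least $p/2$ coordinates are unrevealed, except with probability $1/25$. For each of them, the output $x$ satisfies $|x_j-b_j|\le1/100$ with conditional probability at most $1/50$. So, except with a further probability $1/25$, at least half of them have larger error, and $\|x-b\|_1\ge p/400$. By \eqref{eq:l1}, with probability at least $22/25$ the instance belongs to the class and
\[
R_N(x)-R_N^*\ge wp/800-25p=p>\epsilon .
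\]
Some instance in the class therefore has failure probability above $1/4$. \qed

\subsection{Proof of Theorem \ref{thm:chain}}

\paragraph{Upper bound.} In both classes, $\nabla^2f_i(x)$ is at most $\mu I$ plus a positive semidefinite matrix of rank at most $k$. So the Hessian of $R_N/\mu$ has at most $Nk$ eigenvalues above $2$. Apply Lemma \ref{lem:single} to this function $O(\log(2\Delta_0/\epsilon))$ times. Each evaluation costs $N$ queries.

\paragraph{Construction.} We distribute a chain of hidden directions among the losses, following the ideas of \cite{ws,cjjs}. Let $T=Nk$ and $w=5NT^{3/2}$, and let $v_1,\dots,v_T$ be orthonormal. Put $y_0=T^{-1/2}$ and $y_j=\ip{v_j}x$, and define the links $u_j(x)=w(y_{j-1}-y_j)$ for $j=1,\dots,T$. Let $\pi(1),\dots,\pi(T)$ be the concatenation of $k$ independent uniform permutations of $\{1,\dots,N\}$. Define
\[
f_i(x)=S_{1/2}\big(q(x),(u_j(x))_{j:\pi(j)=i}\big),
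\]
where $q(x)=\sqrt{1+\|x\|^2}$ in part (a) and $q\equiv1$ in part (b).

Each $f_i$ is convex and positive. Its Hessian is a positive semidefinite matrix of rank at most $k$ plus $\theta\nabla^2q$, where $\theta\in[0,1]$ and $\nabla^2q\preceq I$. So the losses belong to the stated classes, and $M$, $L$ and $\Delta_0=w+2$ are polynomial in $T$.

At $x=T^{-1/2}\sum_jv_j$ all links vanish, so $R_N^*<3$. If instead $|\ip{v_T}x|\le\|x\|/(4w)$, the links sum to at least $wT^{-1/2}-\|x\|/4$. Some link is at least their average, so
\begin{equation}\label{eq:bad}
R_N(x)\ge\frac{wT^{-1/2}-\|x\|/4}{NT}+\frac{\|x\|^2}2>4 .
\end{equation}

\paragraph{A simulated oracle.} Keep a counter $c$, initially $0$. On a query $(i,x)$, if $c<T$ and $i=\pi(c+1)$, increase $c$ by one and reveal $v_c$. Then answer using $f_i$ with all links $j>c$ deleted. Suppose that every query, and the output, satisfies
\begin{equation}\label{eq:hidden}
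|\ip{v_j}x|\le\|x\|/(4w)\ \text{ in part (a)},\qquad \ip{v_j}x=0\ \text{ in part (b)},
\end{equation}
for all $v_j$ not revealed before it. A deleted link of the queried loss involves only such vectors. In part (a) its value is at most $\|x\|/2<q(x)-1/2$. In part (b) its value is $0<q(x)-1/2$. So under \eqref{eq:hidden}, the simulated and true oracles agree. By \eqref{eq:bad}, the output is then not an $\epsilon$-solution unless $c=T$.

\paragraph{The counter advances slowly.} Consider the first $\lceil N/2\rceil$ links of each permutation. There are $n\ge T/2$ of them. When such a link becomes the next one to be found, its owner is uniform among at least $N/2$ losses, given the simulated history. Call the link \emph{fast} if it is then found in fewer than $N/4$ queries. This has probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$ more than $n/4$ of these links are not fast. On that event, reaching $c=T$ requires more than $(T/8)(N/4)=N^2k/32$ queries.

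\paragraph{The directions stay hidden.} In part (a), choose the orthonormal vectors uniformly at random. Given the simulated history, each unrevealed $v_j$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. It violates \eqref{eq:hidden} at the next point with probability at most $2e^{-(p-T)/(32w^2)}$, whatever the norm of that point. For $p$ polynomially large in $T$, a union bound makes the total probability of a violation at most $1/20$. The method fails with probability at least $1/3-1/20>1/4$.

In part (b), all gradients and Hessian ranges returned by the simulated oracle lie in the span of the revealed vectors. So a span method satisfies \eqref{eq:hidden} for any fixed choice of the $v_j$, and it fails with probability at least $1/3$.

For a deterministic method, choose each $v_j$ when it is revealed, by a fixed rule, orthogonal to the earlier vectors and to all queries so far, including the current one. At the end, choose the remaining vectors orthogonal to all of these, to each other and to the output. This is possible when $p\ge T+N^2k+1$, and it ensures \eqref{eq:hidden}. For some $\pi$ the counter ends below $T$, and the method fails on the resulting instance. \qed

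\end{document}
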